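# Below the Factorial: Smaller Safety Games for Muller Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neider, Rabinovich, and Zimmermann turn a Muller game with $n$ vertices into a safety game with $(n!)^3$ vertices, which determines the winning regions and whose vertices serve as memory for a winning strategy of one player. We lower the size to $O(n!)$, using an automaton that depends only on the winning condition. For such automata, this is optimal up to a factor $O(2^n)$. If the subgames with at most $m$ vertices are solved beforehand, the size drops by a further factor $(\ln m)^{(1+o(1))m}$. If all subgames are solved, it is at most the Bell number $B_{n+1}=\big((1+o(1))\frac{n}{e\ln n}\big)^n$. Up to a factor $2^{o(n)}$, this is the least possible worst-case size, and also the worst-case memory requirement of Muller games with $n$ vertices.

## 1 Introduction

In a Muller game, the set of vertices visited infinitely often decides who wins a play. In a safety game, Player 0 only has to stay inside a given set of vertices. Neider, Rabinovich, and Zimmermann [14] showed that games of the first kind can be solved through games of the second kind, extending a result of Bernet, Janin, and Walukiewicz on parity games [2]. Their safety game has at most $(n!)^3$ vertices, where $n$ is the size of the Muller game. It determines both winning regions, and Player 0's winning region in it provides the memory states of a winning strategy for her. In this work, we ask how small a safety game with these two properties can be.

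Later results give better bounds than $(n!)^3$. One can pass to a parity game with latest appearance records [8] and then apply the separating automata [6] behind the quasi-polynomial algorithms for parity games [4, 10]. This yields size $(n!)^{1+o(1)}$. The closest recent work is by Hausmann, Jurdziński, and Piterman [9], who combine Zielonka trees with universal trees. With one color per vertex, their rankings compute winning regions and strategies in time $n!\cdot n^{O(\log n)}$. The winning regions alone can be computed in time $2^{O(n)}$, as shown by Liang, Khoussainov, and Xiao [11]. Our subject is therefore the size of the safety game and of the memory, and we do not claim a faster way to find the winner.

As for lower bounds, Dziembowski, Jurdziński, and Walukiewicz [7] expressed the memory requirement of each Muller condition in terms of its Zielonka tree. They also gave games of size $O(k)$ that need $k!$ memory states, and in this sense latest appearance records are optimal. However, their condition involves $2k$ vertices. In terms of $n$, this leaves a gap between roughly $(n/2)!$ and $n!$.

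We show that the right bound is neither of the two, but the Bell number, which counts the partitions of a set. Our construction has a parameter $m$ and first solves the subgames with at most $m$ vertices. For $m=0$, nothing is solved in advance, and the safety game has $O(n!)$ vertices. A suitable $m=o(n)$ already brings the size below $n!/d^n$ for every constant $d$ and all large $n$. For $m=n$, where the game itself is among those solved, we obtain at most $B_{n+1}$ vertices, which is $n!$ divided by $((1+o(1))\ln n)^n$.

Both ends of this range come with lower bounds. Some games require $B_{n+1}/2^{o(n)}$ memory states, so no construction improves on the last bound by an exponential factor. Furthermore, an automaton that ignores the arena needs $n!/2^n$ states in the worst case.

Instead of tracking scores as in [14], we assemble automata along decompositions of winning regions that go back to McNaughton [13] and Zielonka [16]. Running separating automata one after the other is a technique used by Anand et al. [1]. The fact that only one part of a decomposition can contain more than half of the vertices is exploited in [9, 10, 15]. What we add is a way of choosing and counting the components. The expensive ones form antichains, to which the LYM inequality applies, and all others together cost only a constant factor.

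## 2 Definitions

An *arena* $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph in which every vertex has a successor, together with a partition of $V$ into the vertices of Player 0 (she) and Player 1 (he). A *play* is an infinite path. For $\rho\in V^\omega$, the set of letters occurring infinitely often is $\mathrm{Inf}(\rho)$. Strategies and the winning regions $W_i(\mathcal G)$ of a game $\mathcal G$ are defined as usual.

A *Muller game* $\mathcal G=(\mathcal A,\mathcal F_0,\mathcal F_1)$ is given by a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$ with $\emptyset\in\mathcal F_1$. Player $i$ wins $\rho$ if $\mathrm{Inf}(\rho)\in\mathcal F_i$. If only the loops of the arena are classified, as in [14], we put all other sets into $\mathcal F_1$. In a *safety game*, Player 0 wins the plays that visit only safe vertices. Muller games are determined with finite-state strategies [8], and safety games with uniform positional ones.

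A *memory structure* consists of a finite set $M$ and functions $\mathrm{Init}\colon V\to M$ and $\mathrm{Upd}\colon M\times V\to M$. The first vertex of a play initializes the memory, and each further vertex updates it. A next-move function $\mathrm{Nxt}\colon V_0\times M\to V$, which picks a successor of its first argument, then defines a *finite-state strategy with memory $M$*.

A non-empty set $D\subseteq V$ is a *subarena* if each of its vertices has a successor in $D$. It induces the *subgame* $\mathcal G[D]$, in which both players have to stay in $D$. We call $D$ *won* if Player 0 wins $\mathcal G[D]$ from every vertex. A *core* is a won set that belongs to $\mathcal F_0$. If $W_0(\mathcal G)$ is non-empty, it is a won set that Player 1 cannot leave.

The *Bell number* $B_k$ is the number of partitions of a $k$-element set. We use the elementary facts
$$B_{k+1}=\sum_{j=0}^k\binom kj B_j,\qquad k\le B_k\le k!,\qquad B_iB_j\le B_{i+j},\qquad 2B_k\le B_{k+1}\ \ (k\ge1),$$
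as well as de Bruijn's estimate [3]
$$\ln B_k=k\,(\ln k-\ln\ln k-1)+O\!\left(\frac{k\ln\ln k}{\ln k}\right).\tag{1}$$

The LYM inequality [12] states that every antichain $\mathcal S$ of subsets of a $k$-element set satisfies $\sum_{S\in\mathcal S}\binom k{|S|}^{-1}\le 1$. Hence, for non-empty $\mathcal S$ and non-negative weights $w(S)$,
$$\sum_{S\in\mathcal S}w(S)\le\max_{S\in\mathcal S}\binom k{|S|}\,w(S).\tag{2}$$

## 3 Monitors for Muller Games

This section provides the building blocks of our safety games. We fix a Muller game $\mathcal G$ with vertex set $V$. Intuitively, a monitor is a memory structure that may stop a play, and that stops every play Player 0 would lose.

**Definition 1.** A *monitor* $\mathfrak M=(Q,\lambda,\mathrm{Init},\mathrm{Upd})$ consists of a finite set $Q$ of states, a labeling $\lambda\colon Q\to V$, and partial functions $\mathrm{Init}\colon V\to Q$ and $\mathrm{Upd}\colon Q\times V\to Q$. The states $\mathrm{Init}(v)$ and $\mathrm{Upd}(q,v)$ have label $v$ whenever they are defined. The size of $\mathfrak M$ is $|\mathfrak M|=|Q|$. It *accepts* a non-empty finite or infinite word if its run on the whole word is defined.

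1. $\mathfrak M$ is *sound* if $\mathrm{Inf}(\rho)\in\mathcal F_0$ for every accepted $\rho\in V^\omega$.
2. Let $D$ be won and $T\subseteq D$. Then $\mathfrak M$ *covers* $(D,T)$ if, from every $v\in D\setminus T$, Player 0 has a strategy in $\mathcal G[D]$ such that $\mathfrak M$ accepts every consistent play prefix that avoids $T$. It *covers* $D$ if it covers $(D,\emptyset)$.

If $\mathfrak M$ covers $(D,T)$, then $\mathrm{Init}(v)$ is defined for all $v\in D\setminus T$. By convention, every monitor covers the empty set. We write $\mathfrak E_v$ for the one-state monitor that accepts only the one-letter word $v$. It is sound, since it accepts no infinite word.

Next, we cut a won set into pieces that a play traverses in a fixed order. This is a variant of the decompositions in [13, 16].

**Definition 2.** Let $D$ be won and $T\subseteq D$. A *decomposition* of $(D,T)$ is an ordered partition $P_1,\dots,P_r$ of $D\setminus T$ in which each *piece* $P_i$ is assigned one of two types. Here, $P_{>i}=P_{i+1}\cup\dots\cup P_r\cup T$.

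- A *transient piece* is a singleton $\{v\}$. If $v\in V_0$, then some successor of $v$ is in $P_{>i}$. If $v\in V_1$, then all successors of $v$ in $D$ are in $P_{>i}$.
- A *core piece* is a core such that all successors in $D$ of vertices from $P_i\cap V_1$ are in $P_i\cup P_{>i}$.

A monitor *handles* a transient piece $\{v\}$ if $\mathrm{Init}(v)$ is defined. It handles a core piece if it covers it.

**Example 1.** In the running example of [14], we have $V_0=\{1\}$ and $V_1=\{0,2\}$. Vertex $1$ is joined to $0$ and $2$ in both directions, $0$ and $2$ have self-loops, and $\mathcal F_0=\{\{0\},\{2\},V\}$. All three sets in $\mathcal F_0$ are cores. The core piece $\{0\}$ followed by the transient piece $\{1\}$ is a decomposition of $(V,\{2\})$.

**Lemma 1.** *If $D$ is won and $T\subseteq D$, then $(D,T)$ has a decomposition.*

*Proof.* We use induction on the size of $Z=D\setminus T$, the case $Z=\emptyset$ being trivial. It suffices to find a set $P\subseteq Z$ that qualifies as the last piece, since we can append it to a decomposition of $(D,T\cup P)$.

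Suppose that no singleton qualifies as a transient last piece. Then Player 0 has no edge from $Z$ to $T$, and every vertex in $Z\cap V_1$ has a successor in $Z$. So $Z$ is a subarena. It is won, because her winning strategies for $\mathcal G[D]$ never move out of $Z$.

Fix a finite-state strategy that wins $\mathcal G[Z]$ from some vertex. Consider the graph of all pairs of a vertex and a memory state that are reached by consistent plays from there. Let $K$ be a strongly connected component without outgoing edges, and let $P$ be its projection to $Z$.

Some consistent play reaches $K$ and visits all of its nodes infinitely often, so $P\in\mathcal F_0$. As no edge leaves $K$, the set $P$ is a subarena and contains all successors in $Z$ of its Player 1 vertices. Starting the strategy at any node of $K$ produces only plays in $P$ that are suffixes of winning plays. Hence $P$ is won, and it qualifies as a core piece. ∎

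We combine monitors in two ways. The *sequential composition* of a list $\mathfrak M_1,\dots,\mathfrak M_\ell$ has the disjoint union of their state sets as its states. On the first letter $v$, it enters $\mathrm{Init}_j(v)$ for the least $j$ for which this is defined. From a state $q$ of $\mathfrak M_j$, the letter $v$ leads to $\mathrm{Upd}_j(q,v)$ if this is defined. Otherwise, it leads to $\mathrm{Init}_{j'}(v)$ for the least $j'>j$ for which this is defined. If there is no suitable index, the run stops.

**Lemma 2.** *Let $\mathfrak N$ be the sequential composition of sound monitors $\mathfrak M_1,\dots,\mathfrak M_\ell$.*

1. *$\mathfrak N$ is sound.*
2. *Let $P_1,\dots,P_r$ be a decomposition of $(D,T)$. If there are $j_1<\dots<j_r$ such that $\mathfrak M_{j_i}$ handles $P_i$ for every $i$, then $\mathfrak N$ covers $(D,T)$.*

*Proof.* An infinite run eventually stays in one component, which then accepts a suffix of the word. This proves the first statement.

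For the second one, Player 0 moves as follows at a vertex of $P_i$. If $P_i$ is transient, she moves to $P_{>i}$. If $P_i$ is a core piece and the run is in component $j_i$, she follows a strategy witnessing that $\mathfrak M_{j_i}$ covers $P_i$, started at the vertex with which the run entered this component. Otherwise, she picks any successor in $P_i$. Until $T$ is reached, the index of the current piece never decreases, and a transient piece is left after one step.

We claim that every consistent prefix that avoids $T$ and ends in $P_i$ satisfies the following invariant. The run is defined and ends in a component $j\le j_i$. Moreover, if $j=j_i$ and $P_i$ is a core piece, then the infix read in this component is a play prefix of $\mathcal G[P_i]$ consistent with the witnessing strategy.

The invariant holds at the first vertex, since $\mathrm{Init}_{j_i}$ is defined on $P_i$. Now let the next vertex $v$ be in $P_{i'}$, where $i'\ge i$.

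- If $j<j_{i'}$, the run stays in component $j$ or enters one of index at most $j_{i'}$, because $\mathrm{Init}_{j_{i'}}(v)$ is defined. If it enters $j_{i'}$, the infix read there is just $v$.
- If $j=j_{i'}$, then $i'=i$, so $P_i$ is a core piece. The infix extended by $v$ is still consistent with the witnessing strategy, and is therefore accepted by $\mathfrak M_j$.

In both cases the invariant is preserved. ∎

The second operation is the familiar round robin through a list of targets. Let $Y\in\mathcal F_0$, and let $S_1,\dots,S_\ell$ be proper subsets of $Y$ such that every subset of $Y$ in $\mathcal F_1$ is contained in some $S_j$. The *cyclic composition* of monitors $\mathfrak N_1,\dots,\mathfrak N_\ell$ along these sets has $\ell$ *phases*. Phase $j$ consists of the states of $\mathfrak N_j$ and an *exit state* $(j,v)$ with label $v$ for every $v\in Y\setminus S_j$. Put
$$\mathrm{Start}_j(v)=\begin{cases}\mathrm{Init}_j(v)&\text{if }v\in S_j,\\ (j,v)&\text{if }v\in Y\setminus S_j.\end{cases}$$
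The initialization function is $\mathrm{Start}_1$. From a state $q$ of $\mathfrak N_j$, a letter $v\in S_j$ leads to $\mathrm{Upd}_j(q,v)$, and a letter $v\in Y\setminus S_j$ leads to $(j,v)$. From an exit state of phase $j$, the letter $v$ leads to $\mathrm{Start}_{j+1}(v)$, where $\ell+1$ is read as $1$. Letters outside $Y$ stop the run.

**Lemma 3.** *Let $\mathfrak M$ be the cyclic composition of sound monitors $\mathfrak N_1,\dots,\mathfrak N_\ell$ as above.*

1. *$\mathfrak M$ is sound.*
2. *If $D\subseteq Y$ is won and $\mathfrak N_j$ covers $(D,D\setminus S_j)$ for every $j$, then $\mathfrak M$ covers $D$.*

*Proof.* Let $\rho\in V^\omega$ be accepted. If the run visits exit states only finitely often, then some $\mathfrak N_j$ accepts a suffix of $\rho$. Otherwise, it visits exit states of every phase infinitely often. Then $\mathrm{Inf}(\rho)$ is a subset of $Y$ that is contained in no $S_j$. In both cases, $\mathrm{Inf}(\rho)\in\mathcal F_0$.

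For the second statement, consider $\mathcal G[D]$. Whenever phase $j$ starts with a vertex of $S_j$, Player 0 starts a strategy witnessing that $\mathfrak N_j$ covers $(D,D\setminus S_j)$. This keeps the run defined as long as the play stays in $S_j$, and the first vertex outside $S_j$ leads to an exit state. At exit states she moves arbitrarily within $D$. The run can always start and continue, since every $\mathrm{Start}_j$ is defined on all of $D$. ∎

## 4 Smaller Safety Games for Muller Games

We now state our main result. Its first two properties are those of Theorem 1 in [14], and the third one replaces the bound $(n!)^3$.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Given a Muller game $\mathcal G$ with vertex set $V$ of size $n$ and an integer $0\le m\le n$, one can effectively construct a safety game $\mathcal G_S$ with vertex set $V^S$ and a map $f\colon V\to V^S$ such that:*

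1. *For all $v\in V$ and $i\in\{0,1\}$, we have $v\in W_i(\mathcal G)$ exactly if $f(v)\in W_i(\mathcal G_S)$.*
2. *Some finite-state strategy with memory $M\subseteq W_0(\mathcal G_S)$ is winning for Player 0 from $W_0(\mathcal G)$.*
3. *$|V^S|\le c\cdot n!\cdot B_{m+2}/m!$.*

*The construction solves only subgames of $\mathcal G$ with at most $m$ vertices. For $m=0$, the game $\mathcal G_S$ is induced by a monitor that depends only on $V$ and $\mathcal F_0$. For $m=n$, one can achieve $|V^S|\le B_{n+1}$.*

The two extreme values of $m$ serve different purposes. For $m=0$, we get a reduction in the usual algorithmic sense. For $m=n$, the winner is known before $\mathcal G_S$ is built, and the point is how small a game with Properties 1 and 2 can be. The constant $c$ given by our proof is large, and we have not tried to optimize it.

A monitor $\mathfrak M=(Q,\lambda,\mathrm{Init},\mathrm{Upd})$ *induces* the following safety game with $V^S=Q\cup\{\bot\}$, where undefined values of $\mathrm{Init}$ and $\mathrm{Upd}$ are read as $\bot$.

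- A vertex $q\in Q$ belongs to the owner of $\lambda(q)$.
- For each edge $(\lambda(q),v)\in E$, there is an edge from $q$ to $\mathrm{Upd}(q,v)$.
- The vertex $\bot$ belongs to Player 1, has a self-loop, and is the only unsafe vertex.

We set $f(v)=\mathrm{Init}(v)$. The proof of Theorem 1 consists of four lemmata. The first one reduces our task to finding a small monitor.

**Lemma 4.** *If $\mathfrak M$ is sound and covers $W_0(\mathcal G)$, then the induced safety game has Properties 1 and 2.*

*Proof.* Let $v\in W_0(\mathcal G)$. Since Player 1 cannot leave $W_0(\mathcal G)$, Player 0 has a strategy in $\mathcal G$ all of whose plays from $v$ are accepted. By copying it in $\mathcal G_S$, she avoids $\bot$ from $f(v)$. In particular, we are done if $W_0(\mathcal G_S)$ is empty.

Otherwise, let $M=W_0(\mathcal G_S)\subseteq Q$, and let $\tau$ be a uniform positional winning strategy for her in $\mathcal G_S$. We use $\mathrm{Init}$ and $\mathrm{Upd}$ as memory functions wherever their values lie in $M$. We set $\mathrm{Nxt}(\lambda(q),q)=\lambda(\tau(q))$ for $q\in M$ with $\lambda(q)\in V_0$. All remaining values are arbitrary.

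Consider a consistent play from a vertex $v$ with $f(v)\in M$. By induction, its sequence of memory states is a play of $\mathcal G_S$ consistent with $\tau$, and is also the run of $\mathfrak M$. By soundness, Player 0 wins the play. This proves Property 2 and the case $i=0$ of Property 1. The case $i=1$ follows by determinacy. ∎

We first construct a monitor for a single known core. The recursion follows the memory construction of [7]. The saving comes from the fact that a set in $\mathcal F_1$ is never a core, so it has to be split.

**Lemma 5.** *Every won set $D$ with $k$ vertices is covered by a sound monitor $\mathfrak C_D$ of size at most $B_{k+1}-1$. This monitor can be constructed from the list of cores contained in $D$.*

*Proof.* Let $g(j)=B_{j+1}-1$, so $g(0)=0$ and $g(1)=1$. For $j\ge1$, we have
$$g(j+1)-g(j)\ge B_{j+1}\ge g(j)-g(j-1).$$
Thus $g$ is convex, and therefore superadditive. We proceed by induction on $k$. To a transient piece $\{v\}$ we assign the monitor $\mathfrak E_v$, and to a core piece $P\subsetneq D$ the monitor $\mathfrak C_P$. In either case, a piece with $j$ vertices gets a monitor of size at most $g(j)$. Decompositions exist by Lemma 1, and can be found by exhaustive search from the list of cores.

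If $D\in\mathcal F_1$, then all core pieces of a decomposition of $(D,\emptyset)$ are proper subsets of $D$. Let $\mathfrak C_D$ be the sequential composition of the monitors of the pieces. It is sound and covers $D$ by Lemma 2, and its size is at most $g(k)$.

Now let $D\in\mathcal F_0$. Let $S_1,\dots,S_\ell$ be the inclusion-maximal sets among the subsets of $D$ in $\mathcal F_1$. For each $j$, take a decomposition of $(D,D\setminus S_j)$, which is a partition of $S_j$. Let $\mathfrak N_j$ be the sequential composition of the monitors of its pieces, and let $\mathfrak C_D$ be the cyclic composition of the $\mathfrak N_j$ along the $S_j$. By Lemmata 2 and 3, it is sound and covers $D$.

Fix $j$ and let $s=|S_j|<k$. If $s=1$, then $|\mathfrak N_j|=1=B_s$. If $s\ge2$, then $S_j$ is neither a singleton nor a core, so there are at least two pieces. Superadditivity and convexity then give $|\mathfrak N_j|\le g(s-1)+g(1)=B_s$.

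Phase $j$ has $w(S_j)=|\mathfrak N_j|+k-s$ states. For $s\ge 1$, the identity $\binom ks(k-s)=\binom k{s+1}(s+1)$ yields
$$\binom ks w(S_j)\le\binom ksB_s+\binom k{s+1}B_{s+1}\le B_{k+1}-1.$$
The last step holds because these are two terms of the recurrence for $B_{k+1}$, and its term $\binom k0B_0=1$ is not among them. For $s=0$, we have $\binom k0w(S_j)=k\le B_{k+1}-1$. Since the $S_j$ form an antichain, (2) gives $|\mathfrak C_D|\le B_{k+1}-1$. ∎

Now fix $m$. Cores with more than $m$ vertices are unknown to us, so we need monitors that cover many candidates at once. By simultaneous recursion, we define a monitor $\mathfrak U_Y$ for every $Y\in\mathcal F_0$ with $|Y|>m$, and a monitor $\mathfrak N_X$ for every $X\subseteq V$ with $|X|\ge m$.

The monitor $\mathfrak U_Y$ is the cyclic composition of the monitors $\mathfrak N_{Y\setminus\{v\}}$ along the sets $Y\setminus\{v\}$, for $v\in Y$. These sets are admissible, since $Y\notin\mathcal F_1$.

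To define $\mathfrak N_X$, let $L(X,s)$ be a list, in any fixed order, of

- the monitors $\mathfrak E_v$ for $v\in X$,
- the monitors $\mathfrak C_P$ for all cores $P\subseteq X$ with $|P|\le\min(m,s)$, and
- the monitors $\mathfrak U_Y$ for the inclusion-maximal members $Y$ of $\{Y\in\mathcal F_0\mid Y\subseteq X,\ m<|Y|\le s\}$.

With $k=|X|$, the monitor $\mathfrak N_X$ is the sequential composition of the list formed by $k$ copies of $L(X,\lfloor k/2\rfloor)$, then one copy of $L(X,k)$, and then $k$ more copies of $L(X,\lfloor k/2\rfloor)$. The recursion is well-founded, as $\mathfrak U_Y$ refers only to sets smaller than $Y$.

**Lemma 6.** *All monitors $\mathfrak U_Y$ and $\mathfrak N_X$ are sound. Furthermore, $\mathfrak U_Y$ covers every won set $D\subseteq Y$, and $\mathfrak N_X$ covers $(D,T)$ whenever $D$ is won, $T\subseteq D$, and $D\setminus T\subseteq X$.*

*Proof.* We follow the recursion. Soundness and the claim about $\mathfrak U_Y$ are immediate from Lemmata 2, 3, and 5 and the induction hypothesis.

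For $\mathfrak N_X$, take a decomposition of $(D,T)$. Every piece with at most $s$ vertices is handled by a member of $L(X,s)$. This is clear for transient pieces and for cores with at most $m$ vertices. A larger core belongs to $\mathcal F_0$, so it is contained in one of the maximal sets $Y$, and $\mathfrak U_Y$ covers it.

There are at most $k$ pieces. We assign a largest one to the middle list $L(X,k)$. Every other piece has at most $\lfloor k/2\rfloor$ vertices, and we assign these pieces, in order, to distinct copies of $L(X,\lfloor k/2\rfloor)$ on the appropriate side. Now Lemma 2 applies. ∎

It remains to count the states. The outer lists contribute little, because their monitors are built for at most half of the vertices.

**Lemma 7.** *There is a constant $c$, independent of $\mathcal G$ and $m$, such that $1+|\mathfrak N_X|\le c\cdot k!\cdot B_{m+2}/m!$ whenever $k=|X|\ge m$.*

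*Proof.* Define a non-decreasing function $H$ by $H(j)=B_{j+2}$ for $j\le m$ and $H(j)=j!\,B_{m+2}/m!$ for $j\ge m$. We first show that, for $k\ge m$,
$$H(k)\ge B_{\lceil k/4\rceil}\,H(\lfloor k/2\rfloor).\tag{3}$$
Let $a=\lfloor k/2\rfloor$ and $b=\max(a,m)$. Then $H(b)\ge B_{b-a}H(a)$ and $H(k)\ge(k-b)!\,H(b)\ge B_{k-b}H(b)$. One of $b-a$ and $k-b$ is at least $k/4$, which proves (3).

Set $\gamma_{m-1}=1$ and $\gamma_k=(1+\varepsilon_k)\gamma_{k-1}$ for $k\ge m$, where
$$\varepsilon_k=\frac1{(k-m)!}+\frac{(k+1)\,2^{k+2}}{B_{\lceil k/4\rceil}}.$$
We prove $1+|\mathfrak N_X|\le\gamma_kH(k)$ by induction on $k\ge m$. For $Y\in\mathcal F_0$ of size $j$ with $m<j\le k$, the induction hypothesis gives
$$|\mathfrak U_Y|=\sum_{v\in Y}\big(1+|\mathfrak N_{Y\setminus\{v\}}|\big)\le j\,\gamma_{j-1}H(j-1)\le\gamma_{k-1}H(j).$$
For $k=m$ there is no such $Y$, so no hypothesis is needed. We split $1+|\mathfrak N_X|$ into three parts.

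First, the monitors $\mathfrak U_Y$ in the middle list are indexed by an antichain. We have $\binom kjH(j)=H(k)/(k-j)!\le H(k)$ for $m<j\le k$. By (2), their total size is at most $\gamma_{k-1}H(k)$.

Second, consider the monitors $\mathfrak C_P$ in the middle list. By Lemma 5 and $(k-j)!\ge(k-m)!\,(m-j)!$, their total size is at most
$$\sum_{j\le m}\binom kjB_{j+1}\le\frac{k!}{m!\,(k-m)!}\sum_{j\le m}\binom mjB_{j+1}\le\frac{H(k)}{(k-m)!}.$$
The last step uses $\binom mj\le\binom{m+1}{j+1}$ and the recurrence for $B_{m+2}$.

Third, there remain the summand $1$, the $k$ monitors $\mathfrak E_v$ in the middle list, and the members of the outer lists. These are at most $1+k+2k(k+2^k)\le(k+1)2^{k+2}$ terms. Each is at most $\gamma_{k-1}H(\lfloor k/2\rfloor)$, and hence at most $\gamma_{k-1}H(k)/B_{\lceil k/4\rceil}$ by (3).

Since $\gamma_{k-1}\ge1$, the three parts add up to at most $\gamma_kH(k)$. Finally,
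$$\ln\gamma_k\le\sum_{j\ge m}\varepsilon_j\le e+\sum_{j\ge0}\frac{(j+1)\,2^{j+2}}{B_{\lceil j/4\rceil}}.$$
The right-hand side does not depend on $m$, and it is finite because the Bell numbers grow superexponentially by (1). ∎

*Proof of Theorem 1.* By Lemma 6, the monitor $\mathfrak N_V$ is sound and covers $W_0(\mathcal G)$. The induced game has Properties 1 and 2 by Lemma 4, and Property 3 by Lemma 7. The arena enters the definition of $\mathfrak N_V$ only through the monitors $\mathfrak C_P$ with $|P|\le m$. To build these, it suffices to solve the subgames with at most $m$ vertices, and for $m=0$ there are none.

For $m=n$, we may use $\mathfrak C_{W_0(\mathcal G)}$ instead, or the monitor without states if $W_0(\mathcal G)=\emptyset$. By Lemma 5, the induced game has at most $B_{n+1}$ vertices. ∎

By (1) and Stirling's formula, $B_{m+2}/m!=\big((1+o(1))/\ln m\big)^m$. Choosing $m=\lceil n/\sqrt{\ln\ln n}\,\rceil$ for large $n$ shows that a superexponential gain over $n!$ does not require solving large subgames.

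**Corollary 1.** *By solving only subgames with $o(n)$ vertices, one obtains a safety game with Properties 1 and 2 that has at most $n!\cdot\exp\big(-(1-o(1))\,n\sqrt{\ln\ln n}\big)$ vertices.*

**Example 2.** In Example 1, the maximal sets in $\mathcal F_1$ are the three sets of size two. Each contributes two singleton pieces and one exit state to $\mathfrak C_V$. The induced safety game has ten vertices, while the general bound is $B_4=15$.

## 5 Lower Bounds for Safety Reductions

In this section, we show that Theorem 1 is close to optimal at both ends of the range of $m$. By Property 2, a lower bound on memory is also a lower bound on $|V^S|$, however the safety game is obtained.

We modify the game of Dziembowski, Jurdziński, and Walukiewicz [7], in which Player 0 has to report how many vertices her opponent picks infinitely often. There, half of the relevant vertices are spent on her answers. We ask her for a rounded count only, so that a vanishing fraction suffices. The disjointness argument below is adapted from theirs.

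**Theorem 2.** *For every sufficiently large $n$, there is a Muller game with $n$ vertices and a vertex $p\in W_0(\mathcal G)$ such that every finite-state winning strategy for Player 0 from $p$ has at least $B_{n+1}\cdot2^{-O(n\log\log n/\log n)}$ memory states. Every safety game with Property 2 for this Muller game has at least as many vertices.*

*Proof.* Let $r,t\ge1$. The arena consists of vertices $p$ and $q$, a set $A$ of $rt$ vertices, and *answers* $b_1,\dots,b_r$. Its edges are $p\to a\to q\to b_j\to p$ for all $a\in A$ and all $j$. Only $q$ belongs to Player 0. She wins a play $\rho$ if
$$\max\{j\mid b_j\in\mathrm{Inf}(\rho)\}=\big\lceil|\mathrm{Inf}(\rho)\cap A|/t\big\rceil.$$

To win from $p$, she maintains a list of the elements of $A$. When Player 1 picks the element at position $h$, she answers $b_{\lceil h/t\rceil}$ and moves the element to the front. If he picks exactly $s$ elements infinitely often, these eventually occupy the first $s$ positions. From then on $h\le s$, and $h=s$ holds infinitely often. So she wins.

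Now fix a finite-state winning strategy from $p$, and let $R$ be the set of memory states occurring at $p$ in consistent plays from $p$. A state in $R$ and a letter $a\in A$ determine her answer and the state at the next visit to $p$. In this way, words over $A$ act on $R$.

For non-empty $S\subseteq A$, an *$S$-sink* is a minimal non-empty subset of $R$ closed under the letters of $S$. By minimality, its states are reachable from each other by words over $S$. So for each state $x$ of an $S$-sink, some word $u$ with letter set exactly $S$ leads from $x$ to $x$. Player 1 can reach $x$ and then play $u^\omega$. Hence, if $|S|=jt$, the largest index of an answer along this cycle is $j$.

Let $S\ne S'$ both have size $jt$. We claim that an $S$-sink and an $S'$-sink are disjoint. Otherwise, take cycles $u$ and $u'$ as above at a common state. Player 1 can reach this state and play $(uu')^\omega$. The largest recurring answer is $b_j$, although $|S\cup S'|>jt$. So Player 0 loses, a contradiction.

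It follows by induction on $j$ that every non-empty $K\subseteq R$ closed under a set $S$ of $jt$ letters has at least $(jt)!/(t!)^j$ elements. This is trivial for $j=1$. For $j>1$, the set $K$ contains an $S'$-sink for each of the $\binom{jt}t$ subsets $S'\subseteq S$ of size $(j-1)t$, and these sinks are pairwise disjoint. Using $(rt)!\ge(rt/e)^{rt}$ and $t!\le et\,(t/e)^t$, we obtain
$$|R|\ge\frac{(rt)!}{(t!)^r}\ge\frac{r^{rt}}{(et)^r}.$$

Choose $t=\lceil\ln n\rceil$ and $r=\lfloor(n-2)/(t+1)\rfloor$. Pad the arena to $n$ vertices with vertices that have no incoming edge and a single edge to $p$. We have $r=\frac n{\ln n}\big(1+O(1/\ln n)\big)$ and $rt=n-r-O(\ln n)$. With $\delta=n\ln\ln n/\ln n$, this gives
$$n\ln r=n(\ln n-\ln\ln n)+O(\delta),\qquad r\ln r=n+O(\delta),\qquad r\ln(et)=O(\delta).$$
Therefore $\ln|R|\ge n(\ln n-\ln\ln n-1)-O(\delta)$, which is at least $\ln B_{n+1}-O(\delta)$ by (1). ∎

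Combining this with the case $m=n$ of Theorem 1 gives the following.

**Corollary 2.** *Over all Muller games with $n$ vertices, the worst-case memory requirement and the worst-case size of a smallest safety game with Properties 1 and 2 are both*
$$B_{n+1}\cdot2^{-o(n)}=\left((1+o(1))\,\frac n{e\ln n}\right)^n.$$

Next, we show that this size cannot be reached by an automaton that ignores the arena. We use the general notion from [14]. A deterministic finite automaton (DFA) over $V$ is a *safety reduction* for a game if two conditions hold. First, every play all of whose prefixes are accepted is won by Player 0. Second, from each vertex of her winning region she has a strategy that produces only accepted prefixes.

For $m=0$, adding an initial state and a rejecting sink turns $\mathfrak N_V$ into a DFA with $O(n!)$ states. It is a safety reduction for every arena on $V$ with the given winning condition. The proof of the corresponding lower bound combines cycles through a common state, as is done in [5] for deterministic Rabin automata.

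**Theorem 3.** *For every set $V$ of $n\ge1$ vertices, there is a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$ with the following property. If a DFA is a safety reduction for $(\mathcal A,\mathcal F_0,\mathcal F_1)$ for every arena $\mathcal A$ on $V$, then it has at least $\lceil n/2\rceil!\,\lfloor n/2\rfloor!\ge n!/2^n$ states.*

*Proof.* Fix $A\subseteq V$ of size $\lceil n/2\rceil$. Let $\mathcal F_0$ consist of the non-empty sets $X$ whose *balance* $|X\cap A|-|X\setminus A|$ is $0$ or $1$. Consider a DFA as in the statement. In the complete arena, every word is a play. Hence, every $\rho\in V^\omega$ whose run visits only accepting states satisfies $\mathrm{Inf}(\rho)\in\mathcal F_0$.

There are $\lceil n/2\rceil!\,\lfloor n/2\rfloor!$ enumerations $\pi=v_1\cdots v_n$ of $V$ with the elements of $A$ at the odd positions. For such a $\pi$, consider the arena with edges $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i\le n$, in which Player 1 owns every vertex. Every infinity set has the form $\{v_1,\dots,v_i\}$, so Player 0 wins every play. She has no choices. Therefore, the DFA accepts every prefix of every concatenation of the words $u_i=v_1\cdots v_i$.

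Let $K_{n+1}$ be the set of states reached by words in $\{u_1,\dots,u_n\}^*$. For $i=n,\dots,1$, choose a minimal non-empty set $K_i\subseteq K_{i+1}$ that is closed under reading $u_1,\dots,u_i$. Pick $x_\pi\in K_1$. By minimality of $K_i$, some word $z_i\in u_i\{u_1,\dots,u_i\}^*$ leads from $x_\pi$ to itself. Its letter set is $\{v_1,\dots,v_i\}$. This cycle visits only accepting states, and so does some path from the initial state to $x_\pi$.

Suppose that $x_\pi=x_{\pi'}$ for another enumeration $\pi'=v'_1\cdots v'_n$ of this kind, with cycles $z'_i$. Let $i$ be the first position where $\pi$ and $\pi'$ differ. Going to $x_\pi$ and then reading $(z_iz'_i)^\omega$ gives a run that visits only accepting states. The infinity set of this word is $\{v_1,\dots,v_{i-1},v_i,v'_i\}$. Its balance is $2$ if $i$ is odd and $-1$ if $i$ is even, a contradiction. So the states $x_\pi$ are pairwise distinct. ∎

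## 6 Conclusion

We have reduced the size of the safety game for a Muller game with $n$ vertices from $(n!)^3$ to $O(n!)$ without solving any subgame, and to $B_{n+1}$ when all subgames may be solved first. The second bound is optimal up to a factor $2^{o(n)}$, and it determines the worst-case memory requirement to the same precision.

For automata that depend only on the winning condition, the worst-case size lies between $n!/2^n$ and $O(n!)$. We leave the exact exponential factor open. We also do not know whether the dependence on $m$ in Theorem 1 can be improved for intermediate values of $m$.

Finally, the construction of [14] yields strategies that bound the opponent's scores by two, as well as permissive strategies for this bound. We claim neither property for our smaller games. It would be interesting to know how much additional memory they require.
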